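# Two Minimum Spanning Trees Lose No Information for Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when a change point is sought in a binary similarity graph instead of the complete weighted graph. For the $k$-MST with any fixed $k\ge2$, nothing is lost. In every fixed dimension $p\ge2$, under a mild symmetry condition, the unweighted graph is asymptotically sufficient for the weighted one against all local change point alternatives. The reason is that the graph determines the geometry of the sample. We recover that geometry by a convex program, and obtain a scan statistic with nontrivial power against every single change of order $n^{-1/2}$. The other standard graphs do lose information. The efficiency of the $k$-nearest-neighbor graph is at most its percolation probability, with equality for large $k$ in Euclidean space, and that of the minimum distance pairing is zero. The key step shows that the union of the first two minimal spanning forests of a Poisson process is connected, with linear graph distances, in every dimension.

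## 1 Introduction

Change point detection (CPD) asks whether, and when, the law of a time-ordered sequence changes. For multivariate and object data, both questions are often answered from pairwise distances alone.

Such methods fall into two families. Weighted-graph methods keep all the distances (Matteson and James, 2014; Nie and Nicolae, 2021). Binary-graph methods keep only the edge list of a sparse graph (Friedman and Rafsky, 1979; Rosenbaum, 2005; Chen and Zhang, 2015; Chu and Chen, 2019). The usual choices are the union of $k$ successive minimum spanning trees ($k$-MST), the $k$-nearest-neighbor graph ($k$-NN) and the minimum distance pairing (MDP). The 5-MST is a standard default (Chen and Friedman, 2017).

Nie and Nicolae (2021) motivate their weighted statistics by the information that binarization destroys, and their simulations against the 5-MST support this view. Existing theory points the same way. Edge-count tests on the MST and on the $k$-NN graph with fixed $k$ have zero Pitman efficiency (Bhattacharya, 2019). Finer detection thresholds are given by Bhattacharya (2020) and Kanekar (2025). Wu et al. (2026) show that the local power of edge-count scans comes from correlation between the degrees and the score. For the shortest Hamiltonian path, Ghoshal et al. (2026) find the threshold $n^{-1/4}$ and recover part of the loss by reading more of the path.

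These results concern particular statistics. They leave open whether the information is absent from the graph or merely unused. We answer this question for all statistics at once. For a distribution without symmetries, the fraction of Fisher information about a change that each graph retains is as follows.

| Graph | Information retained |
|---|---|
| $k$-MST, any $k\ge2$ | $1$ |
| $k$-NN, any fixed $k$ | at most the percolation probability $\vartheta(p,k)<1$ |
| $k$-NN, $k\ge k_0(p)$, Euclidean data | exactly $\vartheta(p,k)$ |
| 1-NN and MDP | $0$ |

Thus $2n-2$ unweighted edges carry as much information as all $\binom n2$ weights.

Section 2 describes the setting, Section 3 the statistics, and Section 4 the theorems. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminary Setups

### 2.1 Problem Setting

The observations $y_1,\dots,y_n$ are independent and take values in a set $\mathcal X\subset\mathbb R^m$ of dimension $p\ge2$. The null hypothesis $H_0$ is that they are identically distributed. We write $\mathbb P_0$ for the null law with marginal $F$.

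**Assump 1.** $F$ has a positive, locally Lipschitz density $f$ with respect to $p$-dimensional volume on $\mathcal X$, and one of the following holds.

(a) $\mathcal X=\mathbb R^p$ and $f(y)=O(|y|^{-p-c})$ for some $c>0$.

(b) $\mathcal X\subset\mathbb R^p$ is compact and convex with nonempty interior.

(c) $\mathcal X$ is a compact connected smooth submanifold without boundary, and the distances between sample points are a.s. distinct.

**Local alternatives.** Fix $0=\rho_0^*<\dots<\rho_{K+1}^*=1$ and put $\omega_l=\rho^*_{l+1}-\rho_l^*$. Let $l(i)=l$ when $\lceil n\rho_l^*\rceil<i\le\lceil n\rho_{l+1}^*\rceil$. Under $\mathbb P_h$, the observation $y_i$ has density $f_{l(i),n}$ on $\mathcal X$, where
$$\int\Big(\sqrt n\big(\sqrt{f_{l,n}}-\sqrt f\big)-\tfrac12h_l\sqrt f\Big)^2\to0,\qquad h_l\in L^2(F),\quad\int h_l\,dF=0 .$$
The case $K=1$ is the at most one change point (AMOC) setting. The likelihood ratio $L_n=d\mathbb P_h/d\mathbb P_0$ is uniformly integrable under $\mathbb P_0$ and has the classical expansion
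$$\log L_n=V_n(y)-\tfrac12I+o_p(1),\qquad V_n(y)=n^{-1/2}\sum_ih_{l(i)}(y_i),\quad I=\sum_l\omega_l\int h_l^2\,dF.\tag{1}$$
We call the alternative *centered* if $\sum_l\omega_lh_l=0$. This says that $F$ is, to first order, the pooled distribution. It does not restrict the changes $h_{l+1}-h_l$.

### 2.2 Graph-based Methods

Take a locally finite set with distinct distances, and let $\mathcal E_0$ consist of all its pairs. Let $\mathcal T_j$ consist of the pairs in $\mathcal E_{j-1}$ whose ends are not joined by a path of shorter pairs in $\mathcal E_{j-1}$, and put $\mathcal E_j=\mathcal E_{j-1}\setminus\mathcal T_j$. The $k$-MST is $\mathcal T_1\cup\dots\cup\mathcal T_k$. For a finite set this is the usual construction by successive minimum spanning trees.

The $k$-NN graph joins two points when one is among the $k$ nearest neighbors of the other. The MDP, for even $n$, is the perfect matching of least total length. Outside Assump 1, ties are broken at random.

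Each graph is observed only as an edge list on the time indices $[n]=\{1,\dots,n\}$. We denote the $k$-MST by $G_n$ and the weighted graph by $W(y)=(|y_i-y_j|)_{i,j}$.

### 2.3 Notations

For weights $d$ on pairs of distinct indices, let $\bar d_{B_1(t)}$, $\bar d_{B_2(t)}$ and $\bar d_{A(t)}$ be the average weights within $[t]$, within $[n]\setminus[t]$, and between the two. The first statistic of Nie and Nicolae (2021) is
$$S_1(d)=\max_{n\rho_0\le t\le n\rho_1}\frac{t(n-t)}nT_1(t;d),\qquad T_1(t;d)=\bar d_{A(t)}-\tfrac12\bar d_{B_1(t)}-\tfrac12\bar d_{B_2(t)},$$
where $0<\rho_0<\rho_1<1$. The *intrinsic distance* is
$$D(x,x')=\inf\int f^{1/p}\,ds,$$
the infimum being over curves in $\mathcal X$ from $x$ to $x'$. The completion $\bar{\mathcal X}$ of $(\mathcal X,D)$ is compact. In case (a) it is $\mathbb R^p\cup\{\infty\}$, because the complement of a large ball has small $D$-diameter. Let $\Gamma$ be the compact group of isometries of $(\bar{\mathcal X},D)$ that preserve $F$.

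## 3 Proposed Statistics

### 3.1 Recovering Weights from the Binary Graph

Put $q=2m$ and $q'=q/(q-1)$. For a tuning constant $\epsilon_n>0$, define
$$\widehat D(i,j)=\min_\theta\big\{\|\theta\|_1+\epsilon_nn^{1/q}\|\theta\|_{q'}\big\},\tag{2}$$
where $\theta$ ranges over unit flows from $i$ to $j$ along the edges of $G_n$. This is a convex program, and $\widehat D$ satisfies the triangle inequality because flows can be added. The first term alone gives the graph distance. The second makes the flow spread out, so that a few atypical edges cannot form a shortcut.

Let $r_v(i)=\#\{j:\widehat D(v,j)\le\widehat D(v,i)\}$, and set
$$\widehat d(i,j)=n^{-2}\sum_{v=1}^n|r_v(i)-r_v(j)| .$$
We reject $H_0$ when $S_1(\widehat d)$ exceeds its permutation critical value. The procedure uses neither $F$ nor any original distance. The population version of $\widehat d$ is
$$d_F(x,x')=\int|U_z(x)-U_z(x')|\,dF(z),\qquad U_z(x)=F\{u:D(z,u)\le D(z,x)\}.$$

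### 3.2 Connections to Other Methods

The distance $D$ is the limit of shortest paths in unweighted $k$-NN graphs with growing $k$ (Alamgir and von Luxburg, 2012). Hashimoto et al. (2015) and Taupin (2026) also recover geometry from graphs of growing degree. Subadditive limits for paths through random points appear in Howard and Newman (1997) and Hwang et al. (2016), and Aldous (2009) asks which spatial networks have linear route lengths. Janson and Sorkin (2022) study successive trees on the complete graph with independent weights.

Mixed-norm flows as in (2) were used for routing by Li et al. (2011). The weights $d_F$ are related to the ball divergence of Pan et al. (2018). The statistical precedent for our sufficiency theorem is the asymptotic sufficiency of univariate ranks (Hájek and Šidák, 1967). Le Cam and Yang (1988) give the general theory of information loss in local experiments.

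## 4 Asymptotics

Assump 1 holds throughout, and $p,m,k$ are fixed.

### 4.1 Recovery of the Weights

**Theorem 4.1 (Recovery).** *Let $k\ge2$. There are $\mu\in(0,\infty)$ and a sequence $\beta_n\to0$, depending only on $p,m,k$, with the following property. If $\epsilon_n\to0$ and $\epsilon_n/\beta_n\to\infty$, then under $\mathbb P_0$,*
$$n^{-1/p}\widehat D(1,2)-\mu D(y_1,y_2)=o_p(1).$$

By exchangeability, all but a vanishing fraction of the intrinsic distances are recovered. We fix such a sequence $\epsilon_n$ from now on.

**Remark 4.1.** The second tree matters for the following reason. The first tree contains the shortest edge at every point. Removing these edges strictly raises the percolation threshold. So at some radius the short pairs percolate, while those left over by the first tree form only small clusters. The second tree spans each small cluster. The 2-MST therefore contains a short detour for every edge of a supercritical geometric graph.

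### 4.2 Sufficiency

The weighted graph cannot distinguish samples that differ by a rigid motion. We assume that the intrinsic geometry has no further symmetries.

**Assump 2.** Every element of $\Gamma$ preserves Euclidean distances on $\mathcal X$.

In case (a), this holds unless $|y|^{2p}f(y)$ has a finite positive limit at infinity (Proposition A.1). It therefore covers all nondegenerate normal laws and their finite mixtures. It also holds for uniform laws on convex bodies and on spheres, where $D$ is an increasing function of Euclidean distance.

**Theorem 4.2 (Sufficiency).** *Let $k\ge2$ and let Assump 2 hold. Given $G_n$, draw $y'=(y_1',\dots,y_n')$ from $\mathbb P_0(\,\cdot\mid G_n)$. Under every centered local alternative, the total variation distance between the laws of $W(y')$ and $W(y)$ tends to zero. If $\Gamma$ is trivial, so does the distance between the laws of $y'$ and $y$.*

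**Remark 4.2.** Since $G_n$ is a function of $W(y)$, the two local experiments are asymptotically equivalent. Any weighted-graph test, or estimator of the number and locations of changes, can be run on $y'$ with the same limiting law. As usual in local theory, the randomization depends on $F$. It does not depend on $h$, $K$ or the change points.

**An Illustrating Example.** Let $F=N(0,I_p)$, and let the mean and covariance change by $O(n^{-1/2})$ around their pooled values. Theorem 4.2 turns each test of Nie and Nicolae into a test on the unweighted 5-MST with the same limiting size and power. The graph is invariant under similarities, so the same construction serves every $N(\nu,\sigma^2I_p)$.

### 4.3 Efficiency of the Standard Graphs

Fix a centered alternative with $I>0$ and a level $\alpha\in(0,1)$. Put
$$\mathrm{pow}(e)=\Phi\big(\sqrt{eI}-\Phi^{-1}(1-\alpha)\big).$$
The best test based on the raw data has limiting power $\mathrm{pow}(1)$. Let $\vartheta=\vartheta(p,k)$ be the probability that a typical point of a homogeneous Poisson process in $\mathbb R^p$ lies in an infinite component of its $k$-NN graph.

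**Theorem 4.3 (Efficiency).** *Consider tests of level $\alpha$ under $\mathbb P_0$ that depend on the data only through the stated graph.*

*(a) **For the $k$-MST**, $k\ge2$: if $\Gamma$ is trivial, the limiting power $\mathrm{pow}(1)$ is attained.*

*(b) **For the $k$-NN graph**, $k\ge1$: the limiting power is at most $\mathrm{pow}(\vartheta)$, and $\vartheta<1$. The bound is attained if $\Gamma$ is trivial, $\mathcal X$ is of type (a) or (b), and $k\ge k_0(p)$.*

*(c) **For the 1-NN graph and the MDP**: the limiting power is at most $\alpha$.*

*The attaining tests can be chosen to have level $\alpha$ under all of $H_0$.*

### 4.4 Power of the Proposed Scan

**Theorem 4.4 (Power).** *Let $k\ge2$.*

*(a) Under $\mathbb P_0$ and every local alternative, centered or not, $S_1(\widehat d)-S_1(d_F)=o_p(1)$.*

*(b) The permutation test based on $S_1(\widehat d)$ has level $\alpha$ under $H_0$. Against every local AMOC alternative with $h_0\ne h_1$, its limiting power equals that of the oracle test based on $S_1(d_F)$ and strictly exceeds $\alpha$. This limit tends to one as $h_0-h_1$ is scaled up.*

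## 5 Discussion and Conclusion

In fixed dimension, the $k$-MST with $k\ge2$ retains the information in the weights. That information lies in the large-scale structure of the graph, which edge counts do not use. Nearest-neighbor graphs of fixed degree lose information because their small components cannot be located.

The theorems are asymptotic and local. They give no rates, the sequence $\beta_n$ is not explicit, and they do not cover dimensions comparable to $n$. We have not determined the efficiency of a single MST. Equality in Theorem 4.3(b) also remains open on manifolds and for those $k<k_0(p)$ with $\vartheta>0$.

## References

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* 63.

Alamgir, M. and von Luxburg, U. (2012). Shortest path distance in random k-nearest neighbor graphs. arXiv:1206.6381.

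Aldous, D. (2009). Which connected spatial networks on random points have linear route-lengths? arXiv:0911.5296.

Alexander, K. (1995). Percolation and minimal spanning forests in infinite graphs. *Ann. Probab.* 23.

Bhattacharya, B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *JRSS B* 81.

Bhattacharya, B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48.

Chayes, J., Chayes, L. and Newman, C. (1985). The stochastic geometry of invasion percolation. *Comm. Math. Phys.* 101.

Chen, H. and Friedman, J. (2017). A new graph-based two-sample test for multivariate and object data. *JASA* 112.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* 43.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Ann. Statist.* 47.

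Franceschetti, M., Penrose, M. and Rosoman, T. (2011). Strict inequalities of critical values in continuum percolation. *J. Stat. Phys.* 142.

Friedman, J. and Rafsky, L. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* 7.

Gehring, F. (1962). Rings and quasiconformal mappings in space. *Trans. AMS* 103.

Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. (2026). Change-point detection with the shortest Hamiltonian path. arXiv:2612.23958.

Häggström, O. and Meester, R. (1996). Nearest neighbor and hard sphere models in continuum percolation. *Random Struct. Alg.* 9.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.

Hashimoto, T., Sun, Y. and Jaakkola, T. (2015). Metric recovery from directed unweighted graphs. arXiv:1411.5720.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22.

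Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Howard, C. and Newman, C. (1997). Euclidean models of first-passage percolation. *Probab. Theory Related Fields* 108.

Hwang, S., Damelin, S. and Hero, A. (2016). Shortest path through random points. *Ann. Appl. Probab.* 26.

Janson, S. and Sorkin, G. (2022). Successive minimum spanning trees. *Random Struct. Alg.* 61.

Kanekar, R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

Le Cam, L. and Yang, G. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

Li, Y., Zhang, Z.-L. and Boley, D. (2011). The routing continuum from shortest-path to all-path. *ICDCS*.

Lyons, R., Peres, Y. and Schramm, O. (2006). Minimal spanning forests. *Ann. Probab.* 34.

Matteson, D. and James, N. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *JASA* 109.

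Nie, L. and Nicolae, D. (2021). Weighted-graph-based change point detection. arXiv:2103.02680.

Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. *Ann. Statist.* 46.

Penrose, M. (2003). *Random Geometric Graphs*. Oxford University Press.

Penrose, M. and Pisztora, A. (1996). Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28.

Rosenbaum, P. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *JRSS B* 67.

Taupin, J. (2026). Estimation of conformal metrics. arXiv:2602.16466.

Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

Ziesche, S. (2018). Sharpness of the phase transition and lower bounds for the critical intensity in continuum percolation on $\mathbb R^d$. *Ann. Inst. H. Poincaré Probab. Statist.* 54.

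## A Additional Theoretical Results

**Proposition A.1.** *In case (a), Assump 2 holds unless $|y|^{2p}f(y)$ converges to a limit in $(0,\infty)$.*

*Proof.* Each $\gamma\in\Gamma$ is a homeomorphism of $\mathbb R^p\cup\{\infty\}$. When $x$ and $\gamma x$ are finite, $|\gamma x'-\gamma x|/|x'-x|\to(f(x)/f(\gamma x))^{1/p}$ as $x'\to x$. Hence $\gamma$ is 1-quasiconformal, the two exceptional points being removable. By Liouville's theorem (Gehring, 1962; classical for $p=2$), $\gamma$ is a Möbius map, and $f(x)=f(\gamma x)|\gamma'(x)|^p$.

If $\gamma\infty$ is finite, then $|\gamma'(x)|\sim c|x|^{-2}$, so $|x|^{2p}f(x)\to c^pf(\gamma\infty)$. Otherwise $\gamma$ is a similarity. Its ratio is one, since a strict contraction cannot preserve a probability density. ∎

Write $\Lambda_t=[-t,t]^p$. Call a probability *negligible* if it is $O(t^{-a})$ for every $a$. The next result is the main geometric step. The distorted metric is needed only for manifolds.

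**Proposition A.2 (Local connectivity).** *There is $\kappa\in(0,1/2)$ with the following property. Let $S$ be a locally finite set with a.s. distinct distances in a metric space containing $\Lambda_{4t}$. Suppose that:*

*(1) $|u-v|\le d(u,v)\le(1+\kappa)|u-v|$ for $u,v\in\Lambda_{4t}$;*

*(2) $d(u,v)\ge\mathrm{dist}(u,\partial\Lambda_{4t})$ for $u\in\Lambda_{4t}$ and $v\notin\Lambda_{4t}$;*

*(3) $\eta=S\cap\Lambda_{4t}$ is a Poisson process with intensity function in $[1,1+\kappa]$.*

*Then, outside an event of uniformly negligible probability that depends only on $\eta$, all points of $\eta\cap\Lambda_t$ are joined by paths of $\mathcal T_1\cup\mathcal T_2$ inside $\Lambda_{4t}$.*

In particular, $\mathcal T_1\cup\mathcal T_2$ is a.s. connected for a homogeneous Poisson process in $\mathbb R^p$. The proof is in Section B.3.

## B Technical Proofs

### B.1 Additional Notations

The $r$-graph of a point set joins the points at Euclidean distance at most $r$. The critical intensity for the 1-graph of a Poisson process is $\lambda_c\in(0,\infty)$. The *lens* of a pair $uv$ is the set of points at distance less than $|u-v|$ from both ends. We write $[x]$ for the vertex nearest to a location $x$, $H$ for graph distance, and $B(x,r)$ for a closed ball. Constants $c,C$ may change from line to line.

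### B.2 Some Useful Results

**Lemma B.1.** *Consider the 1-graph of a Poisson process of intensity $\lambda$.*

*(a) (See Ziesche, 2018.) If $\lambda<\lambda_c$, a path from $B(0,1)$ to $B(0,t)^c$ exists with probability at most $Ce^{-ct}$.*

*(b) (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10.) Let $\lambda>\lambda_c$, and let $w_t\le t$ be increasing with $w_t/\log t\to\infty$. Outside probability $Ce^{-cw_t}$, the graph restricted to $\Lambda_t$ has a component that comes within distance 1 of every face, and no other component has diameter above $w_t$.*

**Lemma B.2 (Hoeffding, 1951).** *Let $\xi_1,\dots,\xi_n$ be a uniformly random ordering of points with empirical law $\Pi_n$. Let $\sum_l\omega_lg_l=0$ and $V=n^{-1/2}\sum_ig_{l(i)}(\xi_i)$. Then $\mathbb EV^2\le C\sum_l\int g_l^2\,d\Pi_n$. If the $g_l$ are bounded and continuous and $\Pi_n\to\Pi$ weakly, then $V$ converges in law to $N(0,\sum_l\omega_l\mathrm{Var}_\Pi\, g_l)$.*

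We also use a standard comparison. On a set of $F$-measure at most $1/2$, the law of the sample has a uniformly bounded density with respect to the Poisson law with intensity $nF$. Poisson probability bounds for events in such a set therefore transfer to the sample.

**Lemma B.3.** *There is $\Delta=\Delta(m,k)$ such that every $k$-MST in $\mathbb R^m$ has degrees at most $\Delta$, and at most $2\Delta$ points in the lens of each edge. For compact $\mathcal K\subset\mathcal X$, with probability tending to one, all edges of $G_n$ with an end in $\mathcal K$ have length at most $n^{-1/p}\log n$.*

*Proof.* Let $\Delta_{j-1}$ bound the degrees in $\mathcal T_1\cup\dots\cup\mathcal T_{j-1}$, with $\Delta_0=0$. If the lens of $uv$ has more than $2\Delta_{j-1}$ points, one of them is joined to both $u$ and $v$ in $\mathcal E_{j-1}$, so $uv\notin\mathcal T_j$. Cover $\mathbb R^m$ by $c_m$ cones with apex $u$ and angular diameter below $\pi/3$. Within a cone, a shorter edge from $u$ ends in the lens of a longer one. So we may take $\Delta_j=\Delta_{j-1}+c_m(2\Delta_{j-1}+1)$.

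For the last claim, take $\mathcal K=\mathcal X$ in the compact cases and put $r=n^{-1/p}(\log n)/8$. Since $p\ge2$, with probability tending to one every ball of radius $r$ centered in $\mathcal X$ within distance 1 of $\mathcal K$ has more than $2\Delta+2$ points. In cases (a) and (b), the lens of a pair longer than $8r$ with an end in $\mathcal K$ contains such a ball. In case (c), join the ends by a chain of balls with centers at most $r$ apart. Choosing one point in each ball greedily gives a walk of shorter pairs in $\mathcal E_k$. Either way the pair is not an edge. ∎

### B.3 Proof of Proposition A.2

The first lemma uses the method of Aizenman and Grimmett (1991). See Franceschetti et al. (2011) for its use in the continuum.

**Lemma B.4.** *There is $\lambda_*>\lambda_c$ such that, in the 1-graph at intensity $\lambda_*$, a path from $B(0,1)$ to $B(0,t)^c$ through vertices of degree at least three exists with probability at most $Ce^{-ct}$.*

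*Proof.* Mark each point *fragile* with probability $s$, and *robust* otherwise. A point is *open* unless it is fragile and has degree at most two. Let $A$ be the event that an open path crosses from $B(0,1)$ to $B(0,t)^c$, and put $g(\lambda,s)=\mathbb P(A)$. The event depends on a bounded region and is preserved by adding points.

By the Margulis–Russo formulas, $-\partial_sg$ is the expected number of points whose mark is pivotal, and
$$\partial_\lambda g=\int\mathbb P(\eta\notin A,\ \eta\cup\{x\}\in A)\,dx,$$
where $x$ has a random mark. We claim that, uniformly in $t$,
$$\partial_\lambda g\le-C\,\partial_sg\qquad\text{on }[\lambda_c/2,2\lambda_c]\times[1/4,3/4].\tag{3}$$

Tile space by cubes of diameter 1. Fix a cube $Q$ with center $z$, and let $N=B(z,4)$. Suppose $x\in Q$, $\eta\notin A$ and $\eta\cup\{x\}\in A$. Take an open crossing $P$ in $\eta\cup\{x\}$ with the fewest vertices. Nonconsecutive vertices of $P$ are more than 1 apart, so boundedly many lie in $B(z,5)$.

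Modify $\eta\cup\{x\}$ inside $N$ as follows. Keep the vertices of $P$ and make them robust. For each vertex of $P$ outside $N$, keep three of its neighbors in $N$, or all of them if there are fewer. Delete all other points of $N$. Boundedly many points remain in $N$, the path $P$ is still open, and every open point was open in $\eta\cup\{x\}$.

All remaining points of $B(x,2)$ lie on $P$, so those in $B(x,1)$ have degree at most two. Make the latter fragile, one at a time. At the end, an open crossing would avoid $B(x,1)$ and hence be open in $\eta$, which is impossible. At some stage, therefore, a point of $N$ has a pivotal mark. Call this last event $E_Q$.

We have shown that $\eta\setminus N$, together with a suitably marked bounded subset of $(\eta\cup\{x\})\cap N$, lies in $E_Q$. The Mecke formula gives
$$\int_Q\mathbb P(\eta\notin A,\ \eta\cup\{x\}\in A)\,dx\le C\sum_{j\le C}\sum_{\rm marks}\int_{N^j}\mathbb P\big((\eta\setminus N)\cup\{z_1,\dots,z_j\}\in E_Q\big)\,dz\le C\,\mathbb P(E_Q).$$
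The last step holds because each marked configuration of $j$ points in $N$ has density at least $e^{-\lambda|N|}(\lambda/4)^j/j!$. Summing over $Q$ proves (3).

For small $\delta>0$, (3) shows that $g$ is nonincreasing along the segment from $(\lambda_c-\delta,1/4)$ to $(\lambda_c+\delta,3/4)$. Hence $g(\lambda_c+\delta,1)\le g(\lambda_c-\delta,0)$, and Lemma B.1(a) applies. ∎

*Proof of Proposition A.2.* Choose $\lambda>\lambda_c$ and $\kappa$ with $\lambda(1+\kappa)^{p+1}\le\lambda_*$. Rescale so that the intensity lies in $[\lambda,\lambda(1+\kappa)]$. Write $\eta$ as the union of a homogeneous process $\eta^-$ of intensity $\lambda$ and an independent remainder. Put $w=\log^2t$ and $\ell=(\log t)^{3/4}$, with $t$ large.

**Step 1: short pairs have detours.** By Lemma B.4, monotonicity and a union bound, we may assume that the $(1+\kappa)$-graph of $\eta$ has no path of diameter above $w$ through vertices of degree at least three.

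Let $u,v\in\eta\cap\Lambda_{3t}$ with $|u-v|\le1$ and $uv\notin\mathcal T_1$. Consider the component of $u$ formed by the pairs of $\mathcal E_1$ of $d$-length at most $1+\kappa$. An inner vertex of a simple path in it has two neighbors in $\mathcal E_1$. Its nearest neighbor, to which it is joined in $\mathcal T_1$, is a third. So the component stays within distance $w+4$ of $u$. It is finite and contains $v$, and by Kruskal's algorithm $\mathcal T_2$ spans it.

**Step 2: one large cluster.** Call a point of $\eta^-$ *large* if a path in the 1-graph of $\eta^-$ leads from it to distance $w$. Call a point *covered* if it is within distance 1 of a large point. Being covered is increasing in $\eta^-$ and depends only on the points within distance $w+2$.

By Lemma B.1(b) and Step 1, outside negligible probability, all covered points of $\eta\cap\Lambda_{2t+\ell}$ are joined by $\mathcal T_1\cup\mathcal T_2$ inside $\Lambda_{4t}$.

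**Step 3: every point reaches the cluster.** Fix $x\in\Lambda_t$ and add it to either part of $\eta$. The *invasion* from $x$ repeatedly adds the shortest pair leaving the set already reached (compare Chayes et al., 1985). For $s\le t$, put $Q_s=x+\Lambda_s$, and let $v$ be the first invaded vertex outside $Q_s$.

Let $A_s$ be the event that $v$ exists and that, up to and including $v$, the invasion uses only pairs of $d$-length at most $\ell$ and visits no covered point. Put $a_s=\mathbb P(A_s)$. Define $A_s'$ in the same way, except that only vertices in $Q_{s-2w}$ must be uncovered. For $s>3w$ we have $A_s\subset A_s'\subset A_{s-3w}$. The event $A_s'$, and $v$ on this event, are determined by the points in $Q_{s+\ell}$.

On $A_s'$, choose $b\in\partial Q_{s+\ell}$ within distance $\ell$ of $v$. A cube of side $3w$ is crossed by $\eta^-$ with probability at least $1/2$. So, for one of the $O(w^{p-1})$ unit cells of a face, a crossing starts next to that cell with probability at least $cw^{1-p}$. Place the cube outside $Q_{s+\ell}$ with that cell at $b$. Let $B_s$ be the event that $A_s'$ and this crossing both occur. By independence,
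$$cw^{1-p}a_s\le\mathbb P(B_s)\le a_{s-3w}-a_s+\mathbb P(A_s\cap B_s).\tag{4}$$

Let $\mathcal N$ be the event that every ball of radius $3w$ has at most $Cw^p$ points. It fails with probability $O(t^pe^{-cw^p})$. On $A_s\cap B_s\cap\mathcal N$, take $J=\lceil5\ell\rceil$ balls of radius $1/4$, with centers equally spaced from $v$ to the start of the crossing. Add one point of $\eta^-$ in each. The added points are large, and $v$ becomes covered.

The new invasion follows the old one until it takes an added point or reaches $v$, and its edges up to then have length at most $\ell$. Its first covered vertex $\tilde v$ occurs by that time. This vertex is either added or newly covered, so $|\tilde v-v|\le2w$. The new configuration therefore lies in $A_{s-3w}\setminus A_s$.

The new configuration determines $\tilde v$, and the added points are among the at most $Cw^p$ points within distance $3w$ of $\tilde v$. So it arises from at most $(Cw^p)^J$ choices of added points. The Mecke formula gives
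$$c^J\,\mathbb P(A_s\cap B_s\cap\mathcal N)\le(Cw^p)^J(a_{s-3w}-a_s).$$
Since $(Cw^p/c)^J=t^{o(1)}$, (4) yields
$$a_s\le\sqrt t\,(a_{s-3w}-a_s)+e^{-w}.$$
Iterating about $t/(3w)$ times gives $a_t\le e^{-t^{1/3}}+e^{-w}$. By the Mecke formula again, the probability that $A_t$ occurs for some $x\in\eta\cap\Lambda_t$ is negligible.

Finally, outside probability $O(t^pe^{-c\ell^p})$, all cells of a grid of side about $\ell/(4p)$ in $\Lambda_{4t}$ are occupied. This probability is negligible because $p\ge2$. All invasion edges then have length at most $\ell$. The invasions in $\eta$ and in $S$ thus agree until they leave $Q_t$, and their edges belong to $\mathcal T_1$. Hence each point of $\eta\cap\Lambda_t$ is joined to a covered point inside $\Lambda_{2t+\ell}$. Step 2 completes the proof. ∎

### B.4 Proof of Theorem 4.1

Let $\eta$ now be a unit Poisson process on $\mathbb R^p$, with its $k$-MST. *Local coordinates* at $x\in\mathcal X$ are obtained by projecting onto the tangent space at $x$ and multiplying by $(nf(x))^{1/p}$.

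**Lemma B.5 (Local limit).**

*(a) Almost surely, each pair in $\eta$ has a finite* certificate radius *$R$. That is, its membership in the $k$-MST is decided by the points in $B(0,R)$, whatever lies outside. The decision is unaffected by changes of size at most one in the distances that preserve their order in this ball.*

*(b) Let $x$ lie in a compact subset of $\mathcal X$, at distance at least $n^{-1/p}\log^4n$ from any boundary. Outside probability $O(n^{-1/(2p)})$, uniformly in $x$, the sample in local coordinates can be coupled to equal $\eta$ on $B(0,\log^3n)$, with true and coordinate distances in the same order.*

*Both statements also hold for $\eta\cup\{0\}$ and the sample conditioned on $y_1=x$.*

*Proof.* (a) We compare free and wired forests, as in Alexander (1995) and Lyons et al. (2006). Let $\mathcal T_j'\subset\mathcal T_j$ consist of the pairs that are the shortest pair of $\mathcal E_{j-1}$ leaving some finite set. Every nonempty finite set is left by such a pair. If a cube contains $N$ points, at least $N$ edges of $\mathcal T_j'$ therefore have an end in it. The forest $\mathcal T_j$ has at most $N$ edges inside it.

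So the number of edges of $\mathcal T_j\setminus\mathcal T_j'$ inside the cube is at most the number of edges of $\mathcal T_j'$ leaving it. By stationarity and bounded degree, the latter has expectation $o(\text{volume})$. Hence $\mathcal T_j=\mathcal T_j'$ a.s.

Now use induction on $j$. Membership in $\mathcal E_j$ is witnessed by a finite path in $\mathcal E_{j-1}$. Membership in $\mathcal T_j'$ is witnessed by a finite set and the finitely many shorter pairs leaving it, none of which is in $\mathcal E_{j-1}$. Each witness involves finitely many comparisons and finitely many earlier certificates.

(b) Replacing the sample on this ball by a unit Poisson process costs $n^{-1/p}$ times a power of $\log n$ in total variation, because $f$ is locally Lipschitz. The projection changes scaled distances by $O(n^{-2/p}\log^9n)$. Two of the distances lie within $n^{-1/p}$ of each other with probability at most $n^{-1/p}$ times a power of $\log n$.

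Part (a) passes to the Palm law by the Mecke formula, and the proof of (b) is unchanged. ∎

Let $R_\ell$ be the largest Euclidean norm of a vertex within $\ell$ steps of $0$ in the $k$-MST of $\eta\cup\{0\}$. We first bound it crudely.

Tile space by cubes of a large side $s_0$, and call a cube *thin* if it has at most $2\Delta$ points. A cube that meets an edge at distance more than $2ps_0$ from both ends lies in its lens, so it is thin. A path of $\ell$ steps therefore meets a connected set of cubes of which at most $C_p\ell$ are not thin. There are at most $C^N$ connected sets of $N$ cubes containing the origin, and thinness is arbitrarily unlikely for large $s_0$.

A union bound gives a function $Z_\ell$ of $\eta$ and a constant $M_0$ such that
$$R_\ell\le Z_\ell,\qquad\mathbb P(Z_\ell>s)\le e^{-cs}\quad(s\ge M_0\ell).\tag{5}$$
Only the lens property was used, with room for errors of size one. So $Z_\ell$ also bounds the reach of paths of $G_n$ that start at the center of the coupled ball and stay in its inner half. A bound of the same form holds for paths from $[0]$ in $\eta$.

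**Lemma B.6 (Shape).** *There is $\mu\in(0,\infty)$ such that $\mathbb EH([0],[x])/|x|\to\mu$ as $|x|\to\infty$, and $R_\ell\le(1+o_p(1))\ell/\mu$ as $\ell\to\infty$.*

*Proof.* By Proposition A.2, the $H$-diameter of $\{[x]:x\in[0,1]^p\}$ has all moments. Hence $\|H([x],[x'])\|_{L^a}\le C_a(1+|x-x'|)$ for all $a$. Kingman's theorem, ergodicity and rotation invariance give $H([0],[x])/|x|\to\mu$ in $L^1$. By (5), $\mu>0$.

Fix $a>p$. The maximum of $H([x],[x'])$ over neighboring points of the grid $2^j\mathbb Z^p$ in $\Lambda_{2M_0\ell}$ has $L^a$ norm at most $C2^j(\ell/2^j)^{p/a}$. The maximal $H$-diameter of a unit cell obeys the same bound with $j=0$. Sum over $2^j\le\delta\ell$. This shows that every $[x]$ with $|x|\le M_0\ell$ is within graph distance $O_p(\delta^{1-p/a}\ell)$ of the vertex at a nearby point of the coarsest grid.

That grid has a bounded number of points. Letting $\ell\to\infty$ and then $\delta\to0$ gives
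$$\sup_{|x|\le M_0\ell}\big|H([0],[x])-\mu|x|\big|=o_p(\ell).$$
With (5), this proves the second claim for the process seen from $[0]$. The law of $\eta\cup\{0\}$ is absolutely continuous with respect to the law of that process, by the Palm inversion formula. ∎

**The choice of $\beta_n$.** Choose $\ell=\ell_n\le\log n$ tending to infinity so slowly that, with probability tending to one, all pairs of $\eta\cup\{0\}$ in $B(0,M_0\ell)$ have certificate radius at most $\log n$. Put $R_n^*=R_\ell$ if this holds and $Z_\ell\le M_0\ell$. Put $R_n^*=Z_\ell$ otherwise. By (5) and Lemma B.6,
$$\beta_n=\big\|(\mu R_n^*/\ell-1)_+\big\|_{L^q}+1/\log n\to0 .$$
This sequence does not depend on $F$.

**Lower bound.** Let $\psi$ be 1-Lipschitz for $D$ and constant outside a compact subset of $\mathcal X$. Let $\mathcal K$ be the closed 1-neighborhood of that subset in $\mathcal X$, and let $\Omega_n$ be the event of Lemma B.3 for $\mathcal K$. Put
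$$u(i)=\mu n^{1/p}\psi(y_i),\qquad O(i)=\max_{j:H(i,j)\le\ell}|u(j)-u(i)|,\qquad b(i)=(O(i)/\ell-1)_+ .$$
On $\Omega_n$ we have $O(i)\le C\ell\log n$ for all $i$, and $O(i)=0$ if $y_i\notin\mathcal K$. If also the coupling at $y_1$ succeeds, then $O(1)\le(1+Cn^{-1/(2p)})\mu R_n^*$. Failure of the coupling and the boundary layer together have probability at most $Cn^{-1/(2p)}$. Hence $\mathbb E[b(1)^q;\Omega_n]\le C\beta_n^q$. By Markov's inequality, with probability tending to one,
$$\Delta\sum_ib(i)^q\le n\epsilon_n^q.\tag{6}$$

Take a simple path $i=v_0,\dots,v_N=j$. Cut it into pieces of $\ell$ steps and average over the $\ell$ possible offsets. This gives
$$|u(j)-u(i)|\le O(i)+\frac1\ell\sum_{s<N}O(v_s)\le O(i)+\sum_{s<N}(1+b(v_s)).$$
Any unit flow $\theta$ decomposes into cycles and a mixture of simple paths that uses each edge $e$ with probability at most $|\theta_e|$. Average the last inequality over that mixture and apply Hölder's inequality with (6):
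$$|u(j)-u(i)|\le C\log^2n+\|\theta\|_1+\epsilon_nn^{1/q}\|\theta\|_{q'}.$$

Fix interior points $x,x'$. In the compact cases take $\psi=D(x,\cdot)$. In case (a), the values of this function outside a large ball lie in a short interval, and we compose it with the 1-Lipschitz map collapsing that interval. Letting the ball grow, we obtain in all cases
$$n^{-1/p}\widehat D([x],[x'])\ge\mu D(x,x')-o_p(1).\tag{7}$$

**Upper bound.** Fix a small $\delta>0$. First let $x\ne x'$ lie in a small neighborhood of an interior point, charted by projection onto the tangent space. Choose it so that $D$ is proportional to chart distance up to a factor $1+\delta$, and Proposition A.2 applies after scaling the chart by some $L\asymp n^{1/p}$. We work in the scaled chart.

Let $Y$ be uniform in the ball of radius $\delta|x-x'|$ about the midpoint of $x$ and $x'$, independently of the sample. Cut the segments from $x$ to $Y$ and from $Y$ to $x'$ into pieces of a large fixed length $R$, with at most two shorter remainders.

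For $z\in\mathbb Z^p$ in the region swept by these segments, let $r_z$ be the least integer $t\ge2(R+p)$ for which all vertices $[a]$ with $|a-z|\le R+p$ lie in $z+\Lambda_t$ and are joined inside $z+\Lambda_{4t}$. By Proposition A.2, $\mathbb P(r_z>t)$ is negligible, uniformly for $t\le\sqrt L$. All expectations below are restricted to the event $\max_zr_z\le\sqrt L$, whose probability tends to one.

Replace a piece from $a\in z+[0,1)^p$ to $a'$ by a shortest path from $[a]$ to $[a']$ inside $z+\Lambda_{4r_z+M}$. Its length is at most the number of points in $z+\Lambda_{4r_z}$, whose second moment is bounded independently of $M$ and $n$. By Lemma B.5 at $a$, its length is also at most the corresponding Poisson graph distance, outside an event whose probability vanishes as $n\to\infty$ and then $M\to\infty$. These bounds are uniform over the pieces.

Choose $R$ by Lemma B.6, and then $M$. By the Cauchy–Schwarz inequality, for large $n$ each full piece has expected path length at most $(1+\delta)\mu n^{1/p}D(a,a')$. Concatenate the paths and average over $Y$. This gives a unit flow $\theta$ from $[x]$ to $[x']$ with
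$$\mathbb E\|\theta\|_1\le(1+C\delta)\mu n^{1/p}D(x,x')+O(1).\tag{8}$$

Let $\nu_z$ be the expected number of pieces starting in $z+[0,1)^p$. Then
$$\nu_z\le C_\delta\big(1+\min(|z-x|,|z-x'|)\big)^{1-p}.$$
Let $E_z$ be the set of edges inside $z+\Lambda_{4r_z+M}$. The tail bound for $r_z$ and the Cauchy–Schwarz inequality give $\sum_{z'}\mathbb E|E_z\cap E_{z'}|\le C$. Also $|\theta_e|\le\sum_z\nu_z1\{e\in E_z\}$. Since $q'\le2$ and $(p-1)q'<p$,
$$\mathbb E\sum_e|\theta_e|^{q'}\le\sum_z\nu_z^{q'}\sum_{z'}\mathbb E|E_z\cap E_{z'}|\le CL^{p-(p-1)q'}.$$
Here $C$ may depend on $\delta,R,M$, but not on $n$. The second term in (2) thus has expectation at most $C\epsilon_nn^{1/q}L^{1-p/q}=o(n^{1/p})$.

For general interior $x,x'$, split a nearly minimizing interior curve into finitely many short arcs and add the flows. By (8), on an event of probability tending to one, $n^{-1/p}\widehat D([x],[x'])$ has restricted expectation at most $\mu D(x,x')+C\delta+o(1)$. Together with (7) and Markov's inequality, this proves convergence in probability to $\mu D(x,x')$.

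**Random endpoints.** Integrate this convergence over $x,x'\sim F$. Let $v_i$ be the $F$-mass of the Voronoi cell of $y_i$. For every $\delta>0$,
$$\mathbb E\sum_{i,j}v_iv_j\,1\big\{|n^{-1/p}\widehat D(i,j)-\mu D(y_i,y_j)|>\delta\big\}\to0 .$$
The cell of $y_1$ contains the ball whose radius is half its nearest-neighbor distance. Hence $\lim_{c\to0}\limsup_n\mathbb P(nv_1<c)=0$. Exchangeability gives the theorem. ∎

### B.5 Proof of Theorem 4.2

Work under $\mathbb P_0$. The samples $y$ and $y'$ both have law $F^{\otimes n}$ and share the graph $G_n$. The pairs $(y_i,y_i')$ are exchangeable. Let $\Pi_n$ be their empirical law.

**Step 1: the samples agree up to a symmetry.** Apply Theorem 4.1 to both samples. Since they have the same $\widehat D$,
$$\iint|D(x_1,x_2)-D(x_1',x_2')|\,d\Pi_n(x_1,x_1')\,d\Pi_n(x_2,x_2')=o_p(1).$$
Both marginals of $\Pi_n$ converge to $F$. Consider a coupling of $F$ with itself for which this double integral vanishes. Its support preserves distances and projects onto $\bar{\mathcal X}$ in each coordinate. So the support is the graph of an element of $\Gamma$.

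The set of laws on $\bar{\mathcal X}^2$ is compact. We can therefore choose $\gamma_n\in\Gamma$, measurably from $\Pi_n$, with
$$\frac1n\sum_iD(y_i',\gamma_ny_i)=o_p(1).\tag{9}$$

**Step 2: the likelihoods agree.** Let $\gamma$ be independent and Haar distributed on $\Gamma$. Both $\gamma y'$ and $\gamma\gamma_ny$ have law $F^{\otimes n}$. Suppose first that the $h_l$ are continuous on $\bar{\mathcal X}$. Given $\Pi_n$ and $\gamma$, apply Lemma B.2 to
$$g_l(x,x')=h_l(\gamma x')-h_l(\gamma\gamma_nx).$$
Its hypothesis holds because the alternative is centered. By (9) and uniform continuity,
$$V_n(\gamma y')-V_n(\gamma\gamma_ny)=o_p(1).$$
No rate is needed in (9), because the time labels are in random order.

For general $h$, approximate it in $L^2(F)$ by continuous, mean-zero, centered scores. Under $F^{\otimes n}$, the variance of the resulting error in $V_n$ is bounded by the squared approximation error. So the last display holds for all centered $h$.

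By (1) and uniform integrability, $\mathbb E|L_n(\gamma y')-L_n(\gamma\gamma_ny)|\to0$. Put $\bar L_n(y)=\int_\Gamma L_n(\gamma y)\,d\gamma$. Invariance of Haar measure and Jensen's inequality give
$$\mathbb E_0\big|\bar L_n-\mathbb E_0[\bar L_n\mid G_n]\big|\le\mathbb E|\bar L_n(y)-\bar L_n(y')|\to0.\tag{10}$$

**Step 3: total variation.** By Assump 2, both $W$ and $G_n$ are $\Gamma$-invariant. For measurable $\varphi$ with values in $[0,1]$, it follows that
$$\mathbb E_h\varphi(W(y))=\mathbb E_0[\varphi(W)\bar L_n],\qquad\mathbb E_h\varphi(W(y'))=\mathbb E_0\big[\varphi(W)\,\mathbb E_0[\bar L_n\mid G_n]\big].$$
By (10), the difference tends to zero uniformly in $\varphi$. If $\Gamma$ is trivial, the same identities hold with $y$ in place of $W$. ∎

### B.6 Proof of Theorem 4.3

As in Section B.5, Lemma B.2 extends to $L^2$ scores by approximation.

**Upper bounds.** Fix $M$, and call a component of the $k$-NN graph *small* if it has at most $M$ vertices. The *type* of a vertex in a small component is the isomorphism class of that component rooted at the vertex. Types are locally determined. The coupling in Lemma B.5(b), applied at one point and at two distinct points, gives for each type $o$
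$$\frac1n\sum_{i\text{ of type }o}\delta_{y_i}\to\nu(o)F\quad\text{in probability},\tag{11}$$
where $\nu(o)$ is its Poisson probability. Put $\vartheta_M=1-\sum_o\nu(o)$, so that $\vartheta_M\downarrow\vartheta$.

Let $\mathcal G$ be generated by the graph, the unordered sample, and the values $y_i$ for all $i$ outside small components. Conditionally independent copies $y^{(1)},\dots,y^{(r)}$ given $\mathcal G$ are obtained by applying independent uniform automorphisms of the union of the small components.

Such an automorphism sends a vertex to a uniform vertex of its type. For types of positive density, vertices in different components have asymptotically independent images. By (11), the empirical law of $(y_i^{(1)},\dots,y_i^{(r)})$ converges to a mixture. With weight $\vartheta_M$ it is $F$ on the diagonal, and with weight $1-\vartheta_M$ it is $F^{\otimes r}$.

By Lemma B.2, the variables $V_n(y^{(j)})$ converge jointly to
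$$\sqrt{\vartheta_MI}\,\zeta_0+\sqrt{(1-\vartheta_M)I}\,\zeta_j,$$
where the $\zeta_j$ are independent standard normals. By uniform integrability, $r^{-1}\sum_jL_n(y^{(j)})$ approaches $\mathbb E_0[L_n\mid\mathcal G]$ in $L^1$ as $r\to\infty$, uniformly in $n$. Hence $\mathbb E_0[L_n\mid\mathcal G]$ converges in law to $\exp(\sqrt{\vartheta_MI}\,\zeta_0-\vartheta_MI/2)$. The Neyman–Pearson lemma bounds the limiting power by $\mathrm{pow}(\vartheta_M)$. Now let $M\to\infty$.

We have $\vartheta<1$, because $k+1$ close points surrounded by a wide empty annulus and then a dense shell form a component. For $k=1$, $\vartheta=0$ (Häggström and Meester, 1996). For the MDP there is a single type, and the same argument applies with $\vartheta_M=0$.

**Recovery for the $k$-NN graph.** Let $\mathcal X$ be of type (a) or (b). Form a graph $G^+$ by adding to the $k$-NN graph each pair whose ends are not joined by a path of $k$-NN edges and shorter pairs. Every nonempty finite proper subset of the vertices is left by an edge of $G^+$.

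The added edges belong to $\mathcal T_1$. Also, $k$-NN edges belong to the $k$-MST, since each forest takes the shortest remaining pair at every vertex. So Lemma B.3 holds for $G^+$. We check Proposition A.2 and Lemma B.5(a) for $G^+$ when $k$ is large.

Tile space by cells of volume $k/A$, grouped into blocks $B$ cells wide. Call a block *good* if every cell within three block widths has between $k/(2A)$ and $2k/A$ points. Choose $A$ and then $B$ large, depending only on $p$, so that the following hold.

- Within two block widths of a good block, points in equal or adjacent cells are $k$-NN neighbors.
- An edge of $G^+$ that meets a good block is shorter than a block width. Otherwise its lens would contain at least $k$ points.

A connected set of good blocks thus carries one $k$-NN cluster, and this cluster contains the ends of every edge of $G^+$ meeting the set.

Goodness has a fixed range of dependence, and its probability tends to one as $k\to\infty$. For $k\ge k_0(p)$, the standard Peierls argument therefore applies. Outside negligible probability, some connected set of good blocks in $\Lambda_{3t}$ meets every curve of diameter at least $t/10$ in that cube. Every point of $\Lambda_t$ starts a long path of $G^+$, so the conclusion of Proposition A.2 follows.

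For Lemma B.5(a), $k$-NN edges are locally determined, and nonmembership in $G^+$ has a finite witness. Let $e$ be an added edge, and consider the two clusters of its ends formed by $k$-NN edges and pairs shorter than $e$. Suppose both are infinite. Starting from either end, repeatedly follow an outgoing $k$-NN edge or, if there is none, the shortest outgoing pair. This grows an infinite $G^+$-connected set inside that end's cluster. Both sets meet one $k$-NN cluster of good blocks, a contradiction. So one cluster is finite, and it supplies a certificate.

The proof of Theorem 4.1 used only these properties and invariance under similarities. It therefore applies to $G^+$, with its own $\mu$ and $\beta_n$. In a finite sample the added edges are bridges. Hence, for two vertices in one $k$-NN component, $\widehat D$ can be computed from the $k$-NN graph alone.

Next apply the Peierls event around $y_1$ at the scales $t_0,2t_0,4t_0,\dots$ up to $n^{1/(2p)}$. Apply it also at the last scale on overlapping cubes covering a large compact connected subset of the interior of $\mathcal X$. The clusters of successive cubes lie in one component. So, with probability tending to one as $n\to\infty$ and then $M\to\infty$, vertex 1 lies either in a small component or in this common component.

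Good blocks percolate, so $\vartheta>0$. Let $\chi_i$ indicate that $i$ lies in the unique largest component. By (11),
$$\frac1n\sum_i\chi_i\delta_{y_i}\to\vartheta F\quad\text{in probability}.\tag{12}$$

**Attainment.** For the $k$-MST, put $\chi_i=1$ and read $\vartheta=1$. For either graph, draw $y'$ from the null conditional law given the graph. By (12), Step 1 of Section B.5 applies to the empirical law of the pairs with $\chi_i=1$. Since $\Gamma$ is trivial, $n^{-1}\sum_i\chi_iD(y_i,y_i')=o_p(1)$. By Lemma B.2,
$$V_n':=n^{-1/2}\sum_i\chi_ih_{l(i)}(y_i')=n^{-1/2}\sum_i\chi_ih_{l(i)}(y_i)+o_p(1).$$
The same lemma shows that $(V_n',V_n)$ is asymptotically normal, with variances $\vartheta I$ and $I$ and covariance $\vartheta I$. It also shows that the permutation law of $V_n'$ tends to $N(0,\vartheta I)$. By Le Cam's third lemma, the permutation test has limiting power $\mathrm{pow}(\vartheta)$.

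For a graph of $\mathbb P_0$-probability zero, draw $y'$ from $F^{\otimes n}$. The pairs $(\chi_i,y_i')$ are then exchangeable under every i.i.d. law, so the test has level $\alpha$ under $H_0$. ∎

### B.7 Proof of Theorem 4.4

(a) The function $D(z,\cdot)$ is locally Lipschitz, with gradient of norm $f^{1/p}>0$ almost everywhere. Its level sets are therefore null. Theorem 4.1 gives $r_3(1)/n-U_{y_3}(y_1)=o_p(1)$. So the bounded exchangeable array $e_{ij}=\widehat d(i,j)-d_F(y_i,y_j)$ satisfies $\mathbb Ee_{12}^2\to0$.

The statistic $T_1$ vanishes on arrays of the form $a_i+a_j$. Subtracting the orthogonal projection onto these arrays, we may assume that $\sum_{j\ne i}e_{ij}=0$ for every $i$. This preserves exchangeability and does not increase $\mathbb Ee_{12}^2$. The zero row sums give $|T_1(t;e)|\le C|\bar e_{B_1(t)}|$ on the scan range. They also give
$$\mathbb Ee_{12}e_{13}=-\frac{\mathbb Ee_{12}^2}{n-2},\qquad\mathbb Ee_{12}e_{34}=\frac{2\,\mathbb Ee_{12}^2}{(n-2)(n-3)}.$$
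Hence $\mathbb E\bar e_{B_1(t)}^2\le4\mathbb Ee_{12}^2/(t(t-1))$.

The averages $\bar e_{B_1(t)}$ form a reverse martingale in $t$; Wu et al. (2026) use related martingales. Doob's inequality yields $\mathbb E\max_t|nT_1(t;e)|^2\le C\,\mathbb Ee_{12}^2\to0$. This proves (a) under $\mathbb P_0$, and contiguity extends it to $\mathbb P_h$.

(b) The level follows from exchangeability. Define $\phi(x)\in L^2(F\otimes\mathrm{Unif}[0,1])$ by $\phi(x)(z,u)=1\{U_z(x)\le u\}$. Then $d_F(x,x')=\|\phi(x)-\phi(x')\|^2$. Writing $\bar\phi_{t-}$ and $\bar\phi_{t+}$ for the averages of $\phi(y_i)$ up to and after $t$, we have the CUSUM representation of Nie and Nicolae (2021):
$$T_1(t;d_F)=\|\bar\phi_{t-}-\bar\phi_{t+}\|^2-\frac{(\bar d_F)_{B_1(t)}}{2t}-\frac{(\bar d_F)_{B_2(t)}}{2(n-t)}.$$
By the Hilbert space invariance principle and Le Cam's third lemma, $S_1(d_F)$ converges in law under $\mathbb P_h$ to
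$$\max_{\rho_0\le\rho\le\rho_1}\frac{\|\mathbb B(\rho)+\xi(\rho)g\|^2}{\rho(1-\rho)}-\tfrac12\mathbb E_0d_F(y_1,y_2).$$
Here $\mathbb B$ is a Brownian bridge with the covariance of $\phi(y_1)$, $\xi(\rho)=\min(\rho,\rho_1^*)-\rho\rho_1^*$, and $g=\int\phi\,(h_0-h_1)\,dF$.

Under $\mathbb P_0$, the bridges for the original order and for an independent random order have asymptotically zero cross-covariance. They therefore converge to independent copies. By the criterion of Hoeffding (1952) and part (a), both permutation critical values converge to the null quantile. By contiguity they do so under $\mathbb P_h$ as well.

The sets $\{U_z\le u\}$ are $D$-balls about $z$. If $g=0$, Lebesgue's differentiation theorem gives $h_0=h_1$. So $g\ne0$.

The limiting acceptance region $\mathcal C$ is bounded, convex and symmetric. The function $a\mapsto\mathbb P(\mathbb B+a\xi g\in\mathcal C)$ equals $1-\alpha$ at zero and tends to zero at infinity. It is nonincreasing on $[0,\infty)$ by Anderson's theorem, and real analytic by the Cameron–Martin formula. It is therefore strictly decreasing, which proves (b). ∎
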